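# Depth Bounds Determine the Complexity of Public Announcements: Two Trichotomies for DPAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-bounded public announcement logic (**DPAL**), introduced by Arthaud and Rinard, describes agents that spend a budget of modal depth on announcements. They place its model checking problem between NP-hardness and EXPTIME.

We fix a finite or infinite bound on the depth of each agent, the finite bounds having a common upper bound, and classify the resulting logics. With at least two agents, model checking is in P if no agent is unbounded, P<sup>NP</sup>-complete if exactly one is, and PSPACE-complete otherwise. Satisfiability in the language of bounded knowledge is then NP-complete if all bounds are zero, NEXPTIME-complete if some agent is unbounded, and PSPACE-complete otherwise. The same three cases govern whether announcements can be eliminated, and at what cost.

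Finally, we determine exactly which depths suffice in Arthaud and Rinard's formulation of the muddy children problem.

## 1 Introduction

Depth-bounded epistemic logic (**DBEL**) gives each agent, in each state, a limit on the modal depth of the formulas it can know. Arthaud and Rinard [1] axiomatize this logic and extend it with public announcements in three ways. For the eager extension they obtain reduction axioms, PSPACE-complete satisfiability and polynomial model checking. In their preferred extension, **DPAL**, every announcement may double the model. They show that its model checking problem is in EXPTIME [1, Theorem 5.2] and NP-hard [2], and they do not classify satisfiability.

The logic is meant for agents of small depth, but these results allow arbitrarily deep ones. We therefore fix a bound $\beta(a)\in\mathbb N\cup\{\infty\}$ for each agent $a$ and consider the models that respect it. Unrestricted **DPAL** is the case $\beta\equiv\infty$. The set of agents may be finite or countable. We assume that $\beta$ is computable in polynomial time and that its finite values are at most some $B$; both are automatic for finitely many agents. Let $u$ be the number of **unbounded** agents, those with $\beta(a)=\infty$.

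As in [1], $\mathcal L$ is the language of bounded knowledge and announcements, and $\mathcal L^\infty$ adds the classical knowledge operators $K_a^\infty$. Their announcement-free fragments are $\mathcal H$ and $\mathcal H^\infty$.

**Theorem 1.1.** *For every such $\beta$, the complexity of **DPAL** on models respecting $\beta$ is as follows. Unless indicated, entries hold for both $\mathcal L$ and $\mathcal L^\infty$.*

| Agents | Bounds | Model checking | Satisfiability |
|---|---|---|---|
| one | any | in P | NP-complete |
| at least two | $\beta\equiv0$ | in P | NP-complete for $\mathcal L$, PSPACE-complete for $\mathcal L^\infty$ |
| at least two | $u=0$, $\beta\not\equiv0$ | in P | PSPACE-complete |
| at least two | $u=1$ | P<sup>NP</sup>-complete | NEXPTIME-complete |
| at least two | $u\ge2$ | PSPACE-complete | NEXPTIME-complete |

Thus, when all agents are bounded, **DPAL** is no harder than classical public announcement logic (PAL), however many agents and announcements there are. The reason is that, along the history of any one state, the bounded agents together react to at most $B$ announcements (Section 2).

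We also classify the elimination of announcements, the method behind the completeness theorem for the eager logic. With one agent or with $\beta\equiv0$, the language $\mathcal L$ reduces to $\mathcal H$. In every other case a reduction needs $K^\infty$ (Section 3). It then has polynomially many distinct subformulas if $u=0$, and needs exponentially many if $u\ge1$ (Corollary 5.4).

Sections 4 and 5 prove the two columns of Theorem 1.1. Section 6 replaces the upper and lower bounds of [1] for the muddy children by one necessary and sufficient condition.

**Related work.** The closest results are those of [1, 2] described above. Lutz [12] shows that multi-agent PAL has PSPACE-complete satisfiability. Bolander et al. [5] obtain the same complexity when agents may be inattentive. Halpern [8] studies bounds on the modal depth of the input formula. Here formulas are unrestricted and only the agents are bounded.

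For dynamic epistemic logic, Aucher and Schwarzentruber [3] prove that model checking is PSPACE-complete and satisfiability is NEXPTIME-complete. De Haan and van de Pol [7] obtain PSPACE-hardness for two **S5** agents, and a polynomial algorithm for one agent with single-pointed events and no postconditions. In these logics the formula specifies who observes an event, whereas in **DPAL** the depths decide it. Our first and last rows parallel their results; the classification between those rows is our main contribution.

Several tools are borrowed. The translation follows the reduction axiom for action models [4], and its evaluation in polynomial space follows [3]. We encode assignments by surviving marker states as in [7], quantifier trees as in [10, 9], and Skolem functions by dependencies between states as in [14].

## 2 Depth-bounded public announcement logic

We recall the definitions of [1].

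**Definition 1.** The language $\mathcal L^\infty$ is given by
$$\varphi::=p\mid E_a^e\mid P_a^e\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_a\varphi\mid K_a^\infty\varphi\mid[\varphi]\varphi\qquad(e\in\mathbb N).$$
The modal depth $d(\varphi)$ is $0$ on atoms, including the depth atoms $E_a^e$ and $P_a^e$. Boolean connectives take the maximum, knowledge operators add one, and $d([\varphi]\psi)=d(\varphi)+d(\psi)$.

A model $M=(\mathcal S,\sim,V,d)$ has equivalence relations $\sim_a$, a valuation $V$ and depths $d(a,s)\in\mathbb N$. At $s$, the atom $E_a^e$ means $d(a,s)=e$ and $P_a^e$ means $d(a,s)\ge e$. The operator $K_a^\infty$ quantifies over the $a$-class of $s$, and $K_a\varphi$ means $P_a^{d(\varphi)}\wedge K_a^\infty\varphi$. We call $M$ a **$\beta$-model** if always $d(a,s)\le\beta(a)$.

**Definition 2.** Let $k=d(\varphi)$. The model $M\mid\varphi$ has a negative copy $(0,s)$ of every state and a positive copy $(1,s)$ of every state satisfying $\varphi$. Copies inherit valuations and depths, except that in a positive copy each agent of depth at least $k$ loses $k$. The relation of $a$ is the least equivalence relating $(i,s)$ to $(i,t)$ when $s\sim_at$, and $(1,s)$ to $(0,s)$ when $d(a,s)<k$. The formula $[\varphi]\psi$ holds at $s$ if $\varphi$ fails at $s$ or $\psi$ holds at $(1,s)$ in $M\mid\varphi$.

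When $k=0$ the two copies are disconnected. Truth depends only on the connected component, so **we discard the negative copy when $k=0$**. Such an announcement simply deletes the states that falsify it.

We write $\hat K_a=\neg K_a\neg$ and $\langle\varphi\rangle=\neg[\varphi]\neg$. The formula $\top_k$ is a tautology of depth $k$, say $\xi\to\xi$ with $\xi=K_a\cdots K_ap$. Numbers are written in binary. Agents absent from a formula do not affect its truth. In an input model or a construction, unspecified depths are $0$, unspecified classes are singletons and unspecified atoms are false.

### 2.1 Views

Let $\sigma=(\varphi_1,\dots,\varphi_m)$ and $k_i=d(\varphi_i)$. A state of the iterated update $M\mid\sigma$ is written $(x,s)$, with **base** $s\in\mathcal S$ and $x\in\{0,1\}^m$ listing the copies in order. Subscripts such as $x_{<i}$ denote prefixes. Put
$$H_a^\varphi=K_a^\infty\neg\big(\varphi\wedge\neg P_a^{d(\varphi)}\big).$$
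At $(x,s)$, agent $a$ **hears** position $i$ if $H_a^{\varphi_i}$ holds at $(x_{<i},s)$, and **misses** it otherwise. It **pays** at $i$ if its depth decreases from $(x_{<i},s)$ to $(x_{\le i},s)$. Its **view** is the set of heard positions $i$ with $x_i=1$ and $k_i>0$.

**Lemma 2.1.** *(a) For states of $M\mid\sigma$, the following are equivalent:*

1. *$(x,s)\sim_a(y,t)$;*
2. *$s\sim_at$, and at $(x,s)$ agent $a$ misses every position where $x$ and $y$ differ;*
3. *$s\sim_at$, and $a$ has the same view at both states.*

*(b) Agent $a$ pays at every position of its view, so the view has at most $d(a,s)$ elements. If $d(a,\cdot)$ is constant on the $a$-class of $s$, the view is exactly the set of positions where $a$ pays.*

*Proof.* Consider one update and an $a$-class $C$. Its negative copies are all related, and so are its positive copies. The two groups are joined exactly when $H_a^\varphi$ fails on $C$. Induction on $m$ gives the equivalence of 1 and 2.

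For 3, the induction hypothesis shows that each of 1 and 3 implies $(x_{<m},s)\sim_a(y_{<m},t)$. Assume this relation, so that position $m$ is heard at both states or at neither. If it is heard and $k_m>0$, both conditions say $x_m=y_m$. Otherwise both hold.

If $i$ is in the view, then $(x_{<i},s)$ satisfies $\varphi_i$ and $H_a^{\varphi_i}$, hence $P_a^{k_i}$, so $a$ pays. For the last claim use induction again. Before position $m$, the depth of $a$ is its initial depth minus the sum of the $k_i$ in its view. By (a), this depth is constant on the current class. So if $a$ pays at $m$, it hears $m$. ∎

Two states are **twins** if they have the same valuation and depths and are related for every agent. Exchanging twins is an automorphism, so they satisfy the same formulas.

**Lemma 2.2.** *Let $M$ be a $\beta$-model, let $(x,s)$ be a state of $M\mid\sigma$, and let $J$ be the set of positions at which some bounded agent pays.*

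*(a) $|J|\le B$.*

*(b) The pair $(s,J)$ determines the depths and views of all bounded agents.*

*(c) If $u=0$, then $(x,s)$ has a twin $(y,s)$ in which at most $B$ positions satisfy both $y_i=1$ and $k_i>0$.*

*Proof.* (a) Let $\mu$ be the largest current depth of a bounded agent. At a position $i\in J$ we have $1\le k_i\le\mu$. Agents of depth at least $k_i$ lose $k_i$, and the others already have depth below $\mu$. So $\mu$ strictly decreases. It starts at most at $B$ and never increases.

(b) Take two states with the same $s$ and $J$. By induction their prefixes give each bounded agent the same depth and view. By Lemma 2.1, that agent hears position $m$ at both states or at neither. If $m\in J$, both last bits are $1$ and the changes coincide. If $m\notin J$, no bounded agent's depth or view changes.

(c) Obtain $y$ from $x$ by setting $y_i=0$ whenever $k_i>0$ and $i\notin J$. We check inductively that the prefixes exist and are twins. Equally signed copies of twins exist together and are twins. If $x_i=1$ was changed, all agents have depth below $k_i$ at $(x_{<i},s)$, so the two copies of that state are twins too. ∎

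## 3 Elimination of announcements

For the upper bounds we **normalize** the input $\theta$ by rewriting each $K_a\psi$ as $P_a^{d(\psi)}\wedge K_a^\infty\psi$. This preserves truth and modal depth, and hence all updates. Let $n$ be the resulting length.

Each subformula occurrence has a **context**, the sequence of announcements under which it is evaluated. The context of $\theta$ is empty. If $[\varphi]\psi$ has context $\sigma$, then $\varphi$ has context $\sigma$ and $\psi$ has context $\sigma\varphi$. Other operators pass their context down. Both the length and the total depth of a context are at most $n$.

A formula is **basic** if it contains neither announcements nor operators $K_a$. A **circuit** is a formula in which repeated subformulas are shared.

**Theorem 3.1.** *Every normalized $\theta$ is equivalent on $\beta$-models to a basic formula $T(\theta)$ of modal depth $O(n)$, whose depth constants exceed those of $\theta$ by at most $2n$. A circuit for it is computable in time $2^{O(n)}$, and in time $n^{O(B+1)}$ if $u=0$.*

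*Proof.* Let $Y_\sigma$ be the set of strings $y$ of the length of $\sigma$ with $y_i=1$ whenever $k_i=0$. If $u=0$, keep only those with at most $B$ further ones. We define $T(\sigma,x,\psi)$ so that, for every state $(x,s)$ of $M\mid\sigma$,
$$(M\mid\sigma,(x,s))\models\psi\iff(M,s)\models T(\sigma,x,\psi).\tag{1}$$
Then $T(\theta)$ is the case of empty $\sigma$ and $x$.

The translation fixes propositional atoms and commutes with $\neg$ and $\wedge$. Let $f(j)$ be the depth that results from initial depth $j$ along $x$, and let $\kappa=\sum_{x_i=1}k_i$. Since $f(j)=j-\kappa$ for $j\ge\kappa$, we can set
$$T(\sigma,x,P_a^e)=P_a^{e+\kappa}\vee\bigvee\{E_a^j: j<\kappa,\ f(j)\ge e\}.$$
The atom $E_a^e$ is treated in the same way, with equalities. The remaining clauses are
$$T(\sigma,x,[\varphi]\psi)=T(\sigma,x,\varphi)\to T(\sigma\varphi,x1,\psi),$$
$$T(\sigma,x,K_a^\infty\psi)=\bigwedge_{y\in Y_\sigma}\Big(\mathrm{Miss}_y\to K_a^\infty\big(\mathrm{Ex}_y\to T(\sigma,y,\psi)\big)\Big),$$
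where
$$\mathrm{Miss}_y=\bigwedge_{x_i\ne y_i}\neg T(\sigma_{<i},x_{<i},H_a^{\varphi_i}),\qquad \mathrm{Ex}_y=\bigwedge_{y_i=1}T(\sigma_{<i},y_{<i},\varphi_i).$$

Let the weight $w(\psi)$ count the nodes of $\psi$, with six for an announcement operator, and put $w(\sigma)=\sum_i(w(\varphi_i)+5)$. As $w(H_a^\varphi)=w(\varphi)+5$, each recursive call decreases $w(\sigma)+w(\psi)$. The recursion depth, and so the modal depth, is at most $6n$.

We prove (1) along this recursion. Only the knowledge clause needs an argument. Checking prefixes in increasing order shows that $\mathrm{Ex}_y$ holds at $t$ exactly when $(y,t)$ exists. By Lemma 2.1(a), the clause therefore tests $\psi$ at the members of the $a$-class of $(x,s)$ whose string lies in $Y_\sigma$. These are all its members if $u>0$, and all up to twins if $u=0$, by Lemma 2.2(c).

There are $O(n^2)$ pairs $(\sigma,\psi)$ in the recursion, coming from occurrences in $\theta$ and from the formulas $H_a^\varphi$. Every string that arises is a member of $Y_{\sigma'}$, for a prefix $\sigma'$ of $\sigma$, followed by ones. Each context thus has at most $2^n$ strings, and at most $(n+1)^{B+1}$ if $u=0$. Each clause adds $O(n|Y_\sigma|)$ gates, which gives the bounds. ∎

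The translation uses $K^\infty$ even when $\theta$ comes from $\mathcal L$. This is usually unavoidable.

**Proposition 3.2.** *Every formula of $\mathcal L$ is equivalent on $\beta$-models to a formula of $\mathcal H$ if and only if there is one agent or $\beta\equiv0$. If $\beta\equiv0$, an equivalent of modal depth at most one is computable in polynomial time.*

*Proof.* In one-agent **S5** every formula is equivalent to one of modal depth at most one, and in such a formula $K_a^\infty$ and $K_a$ agree. Apply this to $T(\theta)$.

Suppose $\beta\equiv0$. All views are empty, so for $d(\varphi)>0$ the projection from $M\mid\varphi$ to $M$ is a bisimulation. It preserves all formulas by Theorem 3.1. For propositional $\alpha$, let $\tau_\alpha$ fix atoms, commute with Boolean connectives, and satisfy
$$\tau_\alpha(K_a\psi)=\begin{cases}K_a(\alpha\to\tau_\alpha\psi)&d(\psi)=0\\ \bot&d(\psi)>0,\end{cases}\qquad\tau_\alpha([\varphi]\psi)=\tau_\alpha\varphi\to\tau_{\alpha'}\psi.$$
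Here $\alpha'=\alpha\wedge\tau_\alpha\varphi$ if $d(\varphi)=0$, and $\alpha'=\alpha$ otherwise. By induction, at states satisfying $\alpha$, the formula $\tau_\alpha\psi$ expresses that $\psi$ holds in the restriction to $\alpha$. On formulas of depth $0$, the map only turns announcements into implications. So $\alpha$ stays of linear size and $\tau_\top\theta$ has quadratic size.

In the remaining cases choose $a\ne b$ with $\beta(a)\ge1$. Let $M$ have three states with $s\sim_bt\sim_at'$. The atom $o$ holds at $s$, the atom $p$ holds at $t$, and $a$ has depth $1$ at $t$ and $t'$. Let $M'$ omit $t'$. All agents have depth $0$ at $s$, so a formula of $\mathcal H$ evaluated there depends only on the valuations and depths at $s$ and $t$. It cannot separate the two models. However,
$$[o\vee K_ap]\,K_b(o\vee P_a^1)$$
is true at $s$ in $M$ and false in $M'$. Only in $M'$ does $t$ have a positive copy. That copy gives $a$ depth $0$, and $b$ considers it possible. ∎

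**Discussion.** An agent that misses an announcement can still observe its effect on the depths of others. Several of our lower bounds exploit this. The model $M'$ also shows that the preservation property (KP′) of [1, Theorem 3.2] needs a restriction on depth atoms. We do not use that property.

## 4 Model checking

### 4.1 Upper bounds

**Theorem 4.1.** *Model checking $\mathcal L^\infty$ on $\beta$-models is in PSPACE. It is in P<sup>NP</sup> if $u=1$, and in P if there is only one agent. If $u=0$, it takes time $n^{O(B+1)}$ times a fixed polynomial in the size of the model.*

*Proof.* If $u=0$, evaluate the circuit $T(\theta)$ at all states. In general, evaluate $T(\theta)$ by its recursive definition without writing it out. The recursion has depth $O(n)$ and each call stores polynomially many bits, which gives PSPACE.

Now let $a$ be the only unbounded agent, and ignore the other agents that are absent from $\theta$. The **signature** of a state of $M\mid\sigma$ consists of its base, all its depths, and the views of the bounded agents. By Lemma 2.2 it is determined by the base, the set $J$ and the amount paid by $a$. So $M\mid\sigma$ has at most $|\mathcal S|(n+1)^{B+1}$ signatures. States in one $a$-class with equal signatures are twins. We represent an $a$-class by its set of signatures.

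A **query** is either an occurrence of $K_c^\infty\psi$ with $c$ bounded, or the formula $H_c^\varphi$ for a bounded $c$ and an occurrence of $[\varphi]\chi$. Either way it has the form $K_c^\infty\psi$ and has a context $\sigma$. For each query, base $s$ and view $W$ with $|W|\le B$, a table stores whether

> every state of $M\mid\sigma$ with base in the $c$-class of $s$ and with $c$-view $W$ satisfies $\psi$.

The table has polynomial size. By Lemma 2.1, it gives the truth value of a query at any signature.

Given the table and one $a$-class, we can evaluate an occurrence at all signatures of that class as follows.

- Atoms and Boolean connectives are evaluated directly, and queries are looked up.
- For $K_a^\infty\chi$, evaluate $\chi$ on the same class and test whether it holds throughout.
- For $[\varphi]\chi$, first evaluate $\varphi$. Negative copies keep their signatures. The signatures of positive copies are obtained from Definition 2 and the entries for $H_c^\varphi$. The two groups form one class exactly when some signature satisfying $\varphi$ gives $a$ depth below $d(\varphi)$. This yields the at most two $a$-classes above the given one. If positive copies exist, evaluate $\chi$ on the class containing them.

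Each occurrence is visited at most once, so the procedure takes polynomial time.

To fill the table, order the queries by a left-to-right postorder traversal of $\theta$, placing each $H_c^\varphi$ just after $\varphi$. An entry is false exactly when some $a$-class of $M\mid\sigma$ contains a counterexample. A nondeterministic machine guesses an $a$-class of $M$, chooses one of the at most two successor classes at each announcement of $\sigma$, and evaluates $\psi$. It consults only the entries of earlier queries. One NP oracle call therefore determines each entry. Finally, evaluate $\theta$ on the class of the input state.

If there is only one agent, bounded or not, take it as $a$. There are no queries, and the procedure needs no oracle. ∎

### 4.2 Lower bounds

The reductions use announcements to create all bit strings. Let
$$\pi_{m,k}=(\neg q_1\wedge\top_k,\ \dots,\ \neg q_m\wedge\top_k),\qquad k\ge1,$$
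and let $[\pi_{m,k}]$ announce these formulas in order. A state is **plain** if it satisfies $\nu=\bigwedge_i\neg q_i$. It is an **$i$-marker** if it satisfies $q_i$ and no other $q_j$. Write $|x|$ for the number of ones in $x$.

**Lemma 4.2.** *Let $C$ be a $c$-class containing an $i$-marker for every $i$, on which $c$ has constant depth $e$. Let $t\in C$ be plain. Then $(x,t)$ exists in $M\mid\pi_{m,k}$ for every $x$. If $k(|x|+1)\le e$, its $c$-class consists of the existing states $(x,t')$ with $t'\in C$, and it satisfies $K_c\neg q_i$ exactly when $x_i=1$.*

*Proof.* Plain states satisfy all the announcements. By Lemma 2.1(b), the view at $(x,t)$ is the set of ones of $x$. A state $(y,t')$ with $t'\in C$ and this view has remaining depth $e-k|x|\ge k$. So $c$ paid at every one of $y$, and $y=x$. An $i$-marker has a copy with string $x$ exactly when $x_i=0$. ∎

**Theorem 4.3.** *With at least two agents and $u\ge1$, model checking $\mathcal L$ is P<sup>NP</sup>-hard.*

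*Proof.* We reduce from the following P<sup>NP</sup>-complete problem [11]. Given propositional formulas $\gamma_1,\dots,\gamma_r$, define successively
$$z_i=\exists v_1\cdots v_m\ \gamma_i(z_1,\dots,z_{i-1},v_1,\dots,v_m),$$
and decide whether $z_r$ is true.

Let $a$ be unbounded, $b\ne a$, and $L=m+1$. The model has a state $s$ satisfying $o$, states $t_1,\dots,t_r$ with $h_i$ true at $t_i$, and one $j$-marker for each $j\le m$. Both relations are universal. Agent $a$ has depth $2L-1$ everywhere and $b$ has depth $0$. The views of $b$ are empty, so its relation stays universal.

Put $Z_i=\hat K_b(h_i\wedge\neg P_a^L)$. Obtain $\gamma_i^*$ from $\gamma_i$ by substituting $K_a\neg q_j$ for $v_j$ and $Z_j$ for $z_j$. Let
$$\psi_i=\big(o\vee(h_i\wedge\gamma_i^*)\big)\wedge\top_L,\qquad\theta=[\pi_{m,1}][\psi_1]\cdots[\psi_r]Z_r.$$
All announcements hold at the copies of $s$. We show by induction that $Z_i$ has the value $z_i$ from the announcement of $\psi_i$ onward.

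Just before $\psi_i$, the copies of $t_i$ are the states $(x0^{i-1},t_i)$ with $x\in\{0,1\}^m$. Their $a$-depths lie in $[L,2L-1]$. Markers have also acquired only zeros since $\pi_{m,1}$, and zeros do not change views. By Lemma 4.2 and the induction hypothesis, $\gamma_i^*$ holds at $(x0^{i-1},t_i)$ exactly when $\gamma_i(z_1,\dots,z_{i-1},x)$ is true.

Thus $\psi_i$ creates a copy of $t_i$ of $a$-depth below $L$ exactly when $z_i$ is true. Later announcements give these states only negative copies. Hence $\theta$ holds at $s$ exactly when $z_r$ is true. ∎

The same model shows that the exponent in the case $u=0$ must grow with $B$.

**Proposition 4.4.** *Unless the exponential time hypothesis fails, no algorithm checks $\mathcal L$ on two-agent models with bounds $(B,0)$ in time $f(B)N^{o(B)}$, where $N$ is the input size and $f$ is computable.*

*Proof.* Under this hypothesis, $r$-cliques in graphs on $m$ vertices cannot be detected in time $f(r)m^{o(r)}$ [6]. Use the preceding model with a single state $t_1$, and give $a$ depth $B=r+1$. Let $\gamma$ be the conjunction of $\neg(K_a\neg q_i\wedge K_a\neg q_j)$ over the non-adjacent pairs $i\ne j$. Check at $s$ the formula
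$$[\pi_{m,1}]\,[h_1\to E_a^1]\,\big[(o\vee(h_1\wedge\gamma))\wedge\top_1\big]\,\hat K_b(h_1\wedge E_a^0).$$
The announcement $h_1\to E_a^1$ keeps precisely the copies of $t_1$ with $|x|=r$. By Lemma 4.2, one of them then acquires a copy of $a$-depth $0$ exactly when its ones form a clique. ∎

**Theorem 4.5.** *If $u\ge2$, model checking $\mathcal L$ is PSPACE-hard.*

*Proof.* Take a quantified Boolean formula $Q_1v_1\cdots Q_mv_m\,\gamma$, unbounded agents $a\ne b$, and $L=2m+1$. The model has states $s_1,\dots,s_m$ with $h_i$ true at $s_i$, and one $j$-marker for each $j\le2m$. Agent $b$ has the universal relation and depth $(2m+1)L$. Agent $a$ has the identity relation and depth $iL-1$ at $s_i$.

Consider the model after $\pi_{2m,L}$. By Lemma 4.2, agent $b$ relates exactly the states with equal strings, and $X_j=K_b\neg q_j$ reads bit $j$. By Lemma 2.1(b), the view of $a$ at $(x,s_i)$ consists of the first $i-1$ ones of $x$, or all of them if there are fewer. Both agents retain depth at least $L-1$ at these states.

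Call $x$ proper if each pair $x_{2j-1}x_{2j}$ contains exactly one $1$. This is expressed by $\rho=\bigwedge_j(X_{2j-1}\leftrightarrow\neg X_{2j})$. For proper $x$ and $y$, we have $(x,s_i)\sim_a(y,s_i)$ exactly when their first $i-1$ pairs agree.

Let $\psi_{m+1}$ be $\gamma$ with $X_{2j}$ in place of $v_j$, and set
$$\psi_i=\begin{cases}K_b\big(h_i\to K_a(\rho\to\psi_{i+1})\big)&Q_i=\forall\\ K_b\big(h_i\to\hat K_a(\rho\wedge\psi_{i+1})\big)&Q_i=\exists.\end{cases}$$
All arguments of knowledge operators have depth at most $L-1$, so the depth requirements are met.

By descending induction, for proper $x$, the formula $\psi_i$ holds at $(x,s_l)$ exactly when $Q_iv_i\cdots Q_mv_m\gamma$ is true with $v_j=x_{2j}$ for $j<i$. For $i=1$ the view is empty, so $x$ need not be proper. Hence $[\pi_{2m,L}]\psi_1$ holds at $s_1$ exactly when the quantified formula is true. ∎

In all three constructions each agent knows its own depth. The model checking column of Theorem 1.1 therefore also holds in the unambiguous depths setting of [1].

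## 5 Satisfiability

### 5.1 Upper bounds

**Theorem 5.1.** *Satisfiability of $\mathcal L^\infty$ in $\beta$-models is in NEXPTIME. It is in PSPACE if $u=0$, and in NP if there is one agent. Satisfiability of $\mathcal L$ is in NP if $\beta\equiv0$.*

*Proof.* We use the standard selection argument, given as Lemma A.1 in the appendix. Applied to $T(\theta)$, it provides a model with $2^{O(n^2)}$ states, which can be guessed and checked in exponential time. If $u=0$, the circuit $T(\theta)$ has polynomial size and the lemma gives polynomial space. If $\beta\equiv0$ and the input is in $\mathcal L$, Proposition 3.2 and the lemma give a model of polynomial size.

For one agent, take any $\beta$-model of $\theta$ at $s$, and follow the evaluation procedure of Theorem 4.1 on the class of $s$. Mark $s$. At each visited $K_a^\infty\chi$ that fails, mark the base of one counterexample. At each visited announcement that is missed, mark the base of one witness.

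Restrict the model to the at most $n+1$ marked states. The two tests just named are the only steps at which one signature affects another, and their outcomes are preserved. By induction along the run, each occurrence still visited receives its former signatures with marked bases, with the same truth values. So $\theta$ still holds at $s$. Depths can be truncated just above the constants of $T(\theta)$. Guess this model and check it in polynomial time. ∎

### 5.2 Lower bounds

NP-hardness is inherited from propositional logic. For $\mathcal L^\infty$ and at least two agents, PSPACE-hardness is inherited from **S5** [9].

The language $\mathcal L$ needs a different argument. When $u=0$, every $K_a\psi$ with $d(\psi)>B$ is false, so by Lemma A.1 satisfiability of $\mathcal H$ is in NP. Announcements nevertheless allow one unit of depth per state to serve as memory.

**Theorem 5.2.** *With at least two agents and $\beta\not\equiv0$, satisfiability of $\mathcal L$ is PSPACE-hard. This holds even without nested knowledge operators and with announcements of depth at most one.*

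*Proof.* Take $Q_1v_1\cdots Q_mv_m\,\gamma$ with $m\ge1$, and agents $a\ne b$ with $\beta(a)\ge1$. Let $c_i$ be $a$ for even $i$ and $b$ for odd $i$. Let $\alpha$ say that at most one of the atoms $o,\ell_0,\dots,\ell_m$ holds, that $\ell_i\to E_a^1$ for each $i<m$, and that $\ell_m\to\gamma$.

For $0\le i<m$, let $\chi_i$ be the conjunction of
$$\bigwedge_{j\le i}\Big(\big(v_j\to K_{c_i}(\ell_{i+1}\to v_j)\big)\wedge\big(\neg v_j\to K_{c_i}(\ell_{i+1}\to\neg v_j)\big)\Big)$$
and
$$\hat K_{c_i}(\ell_{i+1}\wedge v_{i+1})\ \star\ \hat K_{c_i}(\ell_{i+1}\wedge\neg v_{i+1}),$$
where $\star$ is $\wedge$ if $Q_{i+1}=\forall$ and $\vee$ otherwise. Round $i$ is the pair of operators
$$R_i=\langle o\vee(\ell_i\wedge\chi_i)\rangle\,\langle\ell_i\to E_a^0\rangle.$$
The reduction outputs $\theta=\langle\alpha\rangle R_{m-1}\cdots R_0\,\hat K_a\ell_0$. Call an $\ell_i$-state **winning** if its values of $v_1,\dots,v_i$ make $Q_{i+1}v_{i+1}\cdots Q_mv_m\gamma$ true.

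Suppose $\theta$ holds in some model. We claim that after round $i$ all $\ell_i$-states are winning, and all $\ell_j$-states with $j<i$ have $a$-depth $1$. For $i=m$, this holds after the announcement of $\alpha$.

In round $i$, the $\ell_j$-states with $j<i$ receive only negative copies and keep their depth. The negative copies of $\ell_i$-states have $a$-depth $1$, so the second announcement deletes them. Their positive copies come from states satisfying $\chi_i$. Those states are winning because the $\ell_{i+1}$-states are. This proves the claim. An $\ell_0$-state remains at the end, so the quantified formula is true.

Conversely, suppose it is true. Take as states the binary words $w$ of length at most $m$. A word of length $i$ satisfies $\ell_i$, gives $v_1,\dots,v_i$ its bits, and has $a$-depth $1$. For each $w$ of length $i<m$, add a state $o_w$ satisfying $o$ with all depths $0$, and make $\{w,w0,w1,o_w\}$ a $c_i$-class. This is a $\beta$-model.

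Every copy of $o_w$ satisfies every announcement. So each listed class misses all announcements of depth one, and the surviving copies of its members always form a single class. The announcement $\alpha$ deletes exactly the losing leaves. Inductively, round $i$ keeps one copy of each winning word of length $i$, deletes the losing ones, and keeps one copy of every other surviving word. The empty word $\varepsilon$ survives, so $\theta$ holds at $o_\varepsilon$. ∎

A single unbounded agent already gives the full complexity of the logic, even if every other agent has depth zero.

**Theorem 5.3.** *With at least two agents and $u\ge1$, satisfiability of $\mathcal L$ is NEXPTIME-hard.*

*Proof.* A dependency quantified Boolean formula consists of a propositional formula $\gamma(v_1,\dots,v_m,g_1,\dots,g_r)$ and sets $D_j\subseteq\{1,\dots,m\}$. It is true if there are Boolean functions $f_j$ such that $\gamma$ holds for every $v=x$ with $g_j=f_j(x|_{D_j})$. Deciding truth is NEXPTIME-complete [13]. We may assume $m\ge1$.

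Let $a$ be unbounded, $b\ne a$, and $L=m+1$. For $d(\xi)\le L$ define
$$\mathrm{All}(\xi)=\big[(o\vee\neg\xi)\wedge\top_L\big]\,K_b(o\vee P_a^L).$$
Consider a model in which every state has $b$-depth $0$ and $a$-depth in $[L,2L-1]$. After this announcement, $P_a^L$ holds exactly at the negative copies, and the views of $b$ are empty. Hence, at a state $s$ satisfying $o$,
$$\mathrm{All}(\xi)\text{ holds}\iff\xi\text{ holds at every }t\sim_bs\text{ that falsifies }o.\tag{2}$$

For $D\subseteq\{1,\dots,m\}$ put $\mu_D=\nu\wedge\bigwedge_{i\in D}(v_i\leftrightarrow K_a\neg q_i)$, and let
$$\xi=\hat K_a(\mu_{\{1,\dots,m\}}\wedge\gamma)\wedge\bigwedge_j\big(K_a(\mu_{D_j}\to g_j)\vee K_a(\mu_{D_j}\to\neg g_j)\big).$$
Let $\alpha$ say that $E_a^{2L-1}$ and $E_b^0$ hold and that at most one $q_i$ holds. The reduction outputs
$$\theta=\langle\alpha\rangle\Big(o\wedge\nu\wedge\hat K_b(\neg o\wedge\nu)\wedge\mathrm{All}\big(\textstyle\bigwedge_i\hat K_aq_i\big)\wedge[\pi_{m,1}]\,\mathrm{All}(\xi)\Big).$$
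After $\alpha$, and also after $\pi_{m,1}$, the depth hypothesis of (2) holds. In particular $a$ is deep enough for every operator in $\xi$.

Suppose $\theta$ holds at $s$, and work in the restriction to $\alpha$. Choose a plain $t\sim_bs$ falsifying $o$, and let $C$ be its $a$-class. By (2), $C$ contains an $i$-marker for each $i$. For every $x$, the state $(x,t)$ exists and is $b$-related to $(1^m,s)$, so it satisfies $\xi$. By Lemma 4.2, this says precisely that:

1. some plain state $t_x\in C$ satisfies $\gamma$ and has $v=x$;
2. for each $j$, the plain states of $C$ that agree with $x$ on $D_j$ agree on $g_j$.

The value of $g_j$ at $t_x$ thus depends only on $x|_{D_j}$. This defines the required functions.

Conversely, suppose such functions are given. Let one $a$-class consist of the $m$ markers and, for each $x$, a plain state with $v=x$ and $g_j=f_j(x|_{D_j})$. Add a plain state $s$ satisfying $o$, alone in its $a$-class. Give $b$ the universal relation and depth $0$, and give $a$ depth $2L-1$. Conditions 1 and 2 hold for every $x$, and the truth of $\xi$ is constant on each updated $a$-class. By (2), $\theta$ holds at $s$. ∎

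Theorems 4.1, 4.3, 4.5 and 5.1–5.3 prove Theorem 1.1. The last reduction also gives an unconditional lower bound on the elimination of announcements.

**Corollary 5.4.** *With at least two agents and $u\ge1$, there are formulas $\theta_m\in\mathcal L$ of length polynomial in $m$ such that every formula of $\mathcal H^\infty$ equivalent to $\theta_m$ on $\beta$-models has at least $2^m-1$ distinct modal subformulas.*

*Proof.* Take $r=0$ and $\gamma=\top$ above. The resulting $\theta_m$ has a $\beta$-model, and by condition 1 each of its models has a class with at least $2^m$ states. An equivalent formula with $N$ distinct modal subformulas has, after normalization and by Lemma A.1, a $\beta$-model whose classes have at most $N+1$ states. ∎

## 6 Muddy children

Views also locate the depth that is needed in the muddy children problem. We use the formulation of [1]. The states are the nonzero vectors in $\{0,1\}^n$, the atom $m_i$ says that child $i$ is muddy, and child $i$ sees every coordinate but its own. Depths are arbitrary. In the actual state, children $0,\dots,k-1$ are muddy. The question is whether this state satisfies
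$$\varphi_k=\langle\neg K_{k-1}m_{k-1}\rangle\cdots\langle\neg K_1m_1\rangle K_0m_0.$$
For $i<k$, let $t_i$ be the state in which exactly children $i,\dots,k-1$ are muddy.

**Theorem 6.1 (Exact bound).** *In **DPAL**, $\varphi_k$ holds at $t_0$ if and only if, for all $i\le k-2$,*
$$d(i,t_i)\ge k-1-i\qquad\text{and}\qquad d(i,t_{i+1})\ge k-2-i.$$

*Proof.* Let $M_r$ be the model after $r$ announcements. If $s$ has a muddy child among $0,\dots,k-1-r$, then $(x,s)$ exists in $M_r$ for every $x$. This follows by induction: cleaning the speaker $k-r$ leaves such a child muddy, so the speaker considers a copy of the cleaned state possible.

Let $A_i$ say that $K_im_i$ holds at $(1^{k-1-i},t_i)$. Then $\varphi_k$ holds exactly when $A_0$ does. Also $A_{k-1}$ is true, since $t_{k-1}$ is alone in its class. Fix $i\le k-2$ and put $r=k-1-i$. It suffices to prove
$$A_i\iff A_{i+1},\ \ d(i,t_i)\ge r\ \text{ and }\ d(i,t_{i+1})\ge r-1.$$
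The initial class of child $i$ is $\{t_i,t_{i+1}\}$. All copies of both states satisfy announcements $1,\dots,r-1$. Announcement $r$ is $\neg K_{i+1}m_{i+1}$.

Assume the right-hand side. Child $i$ hears the first $r-1$ announcements, and its class is then $\{(1^{r-1},t_i),(1^{r-1},t_{i+1})\}$. Announcement $r$ holds only at the first state, where the child still has positive depth. Its class becomes a singleton, so $A_i$ holds.

Assume $A_i$, so that no copy of $t_{i+1}$ is $i$-related to $(1^r,t_i)$. Then $(1^r,t_{i+1})$ does not exist, which gives $A_{i+1}$. Child $i$ hears position $r$, since otherwise $(1^{r-1}0,t_{i+1})$ would be related.

Suppose it misses an earlier position. Its class then contains a state where it has depth $0$. The successive positive copies of this state remain in the class and satisfy the announcements up to $r-1$, so position $r-1$ is missed too. Now
$$(1^{r-2}0,t_{i+1})\sim_{i+1}(1^{r-2}0,t_{i+2}),$$
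so announcement $r$ holds at the former state. Thus $(1^{r-2}01,t_{i+1})$ exists and is $i$-related to $(1^r,t_i)$, a contradiction.

Child $i$ therefore hears every position. Its views at $(1^r,t_i)$ and $(1^{r-1},t_{i+1})$ have sizes $r$ and $r-1$, and Lemma 2.1(b) gives both inequalities. ∎

Only $2(k-1)$ values of the depth function enter this condition, which is weaker than the sufficient condition of [1, Theorem 6.1]. It also corrects [1, Theorem 6.2] by one unit. That statement requires $d(0,t_1)\ge k-1$, whereas $k-2$ suffices because the last announcement is false at the relevant copy of $t_1$. The difference disappears when child $0$ knows its own depth.

**Conclusion.** With several agents, the growth of models in **DPAL** raises complexity above that of PAL only when some agent has no fixed depth bound. One such agent makes satisfiability NEXPTIME-complete, while PSPACE-hardness of model checking appears with the second. Two questions are left open. One is the exact complexity of satisfiability for $\mathcal L$ when all agents are bounded and know their depths, since Theorem 5.2 uses ambiguous depths. The other is to find a natural complete proof system that stays within $\mathcal L$; by Proposition 3.2, it cannot in general work by eliminating announcements.

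## Appendix A: Selection lemma with depth bounds

This is the usual tree construction for **S5** [9], stated for circuits and depth atoms.

**Lemma A.1.** *Let $\chi$ be a basic formula of modal depth $D$ with $N$ distinct subformulas of the form $K_a^\infty\xi$. If $\chi$ has a $\beta$-model, it has one with at most $(N+1)^D$ states, with classes of size at most $N+1$, and with depths at most one more than its largest constant. Satisfiability in $\beta$-models is decidable in space polynomial in the size of a circuit for $\chi$.*

*Proof.* Let $\chi$ hold at $s$ in $M$. Truncating the depths as stated preserves the atoms of $\chi$ and the bounds $\beta$.

Build a tree whose nodes $v$ carry states $h(v)$, with $s$ at the root. Consider a node $v$ at level below $D$. For each subformula $K_a^\infty\xi$ false at $h(v)$ such that $v$ was not entered by an $a$-edge, add an $a$-child carrying a state $t\sim_ah(v)$ that falsifies $\xi$. Nodes inherit valuations and depths through $h$. An $a$-class consists of a node not entered by an $a$-edge together with its $a$-children. The size bounds follow.

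We show by induction on subformulas that a node $v$ at level $j$ agrees with $h(v)$ on those of depth at most $D-j$. Consider $K_a^\infty\xi$. The members of the $a$-class of $v$ have level at most $j+1$ and carry states related to $h(v)$, so the hypothesis applies to $\xi$ at all of them. If the formula is true at $h(v)$, it is therefore true at $v$. If it is false, it is also false at the state carried by the top node of the class. That node has level below $D$ and received a counterexample as a child. Thus $\chi$ holds at the root.

To decide satisfiability, guess such a tree depth first, guessing all children of a node together. Label a node at level $j$ with depths respecting $\beta$ and with truth values for the subformulas of depth at most $D-j$. Check the atomic and Boolean clauses at each node, the knowledge clause on each class, and $\chi$ at the root. Only $D+1$ groups of at most $N+1$ labels are stored at once. Savitch's theorem removes the nondeterminism. ∎
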